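# Tight Bounds for Randomized Online Class-Constrained Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online *class-constrained bin packing (CCBP)*, colored items of unit size arrive one by one and must be packed in as few bins as possible. A bin holds at most $v$ items of at most $c$ colors, where $v>c\ge 2$. Shachnai and Tamir showed that the best asymptotic competitive ratio of a deterministic algorithm, in the worst case over $v$ and $c$, is 2.

We show that for randomized algorithms against an oblivious adversary, the corresponding value is exactly $1+1/\sqrt2\approx1.707$. We first prove that every randomized algorithm with no advance information on the input has asymptotic ratio at least $1+1/\sqrt2-1/c-c/v$. We then give an algorithm whose expected number of bins is at most $(1+1/\sqrt2)N_{opt}+O(\sqrt{N_{opt}})$, uniformly in $v$ and $c$, where $N_{opt}$ is the offline optimum. Finally, we consider algorithms that know the number of items and the number of colors in advance. The deterministic bound of 2 still holds there, but we obtain a randomized asymptotic ratio of $1+O((\log c/c)^{1/3})$.

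*Key words:* Class constraints, Bin packing, Online algorithms, Randomized algorithms

## 1 Introduction

In class-constrained bin packing, a bin has two limited resources: space and compartments. Every item consumes space, while a compartment can be shared by items of one color. An online algorithm must give a color a compartment before it learns how much space the color will need.

Formally, the input is a sequence $\sigma$ of $n$ unit-size items, in which $M_\sigma$ distinct colors appear. A packing is feasible if every bin contains at most $v$ items and at most $c$ colors. Each item is packed on arrival and is never moved or removed. The goal is to minimize the number of nonempty bins. We assume $v>c\ge2$, since a greedy algorithm is optimal in the other cases. Except in Section 3, the algorithm is given only $v$ and $c$ in advance, and the supply of colors is unbounded.

Shachnai and Tamir [14] proved that *first-fit* is 2-competitive and that no deterministic algorithm has a smaller ratio for all $v$ and $c$. Their adversary repeats a color until it sees an item of that color enter a certain set of bins. An adversary that cannot see the packing cannot use this rule. We determine how much an algorithm gains from this.

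### 1.1 Applications

The motivating application in [13,14] is a video server. Bins are disks, colors are films, and items are requests. A disk stores $c$ films and supports $v$ streams. If the requests do not depend on which disks serve them, the oblivious adversary is the appropriate model.

### 1.2 Performance Measures

Let $N_A(\sigma)$ and $N_{opt}(\sigma)$ be the numbers of bins used by an algorithm $A$ and by an optimal offline packing. The adversary is *oblivious*: it knows $A$, but fixes $\sigma$ without seeing the random choices of $A$ (see [3]). The asymptotic ratio of $A$ for given $v,c$ is

$$r_A(v,c)=\limsup_{N_0\to\infty}\ \sup\left\{\frac{\mathbb E[N_A(\sigma)]}{N_0}\ :\ N_{opt}(\sigma)=N_0\right\}.$$

The overall ratio $r_A$ is defined in the same way, with the inner supremum taken also over $v$ and $c$. Thus $r_A\ge r_A(v,c)$ for all $v,c$. The tight bound of 2 in [14] refers to $r_A$.

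As in [14], $S_{c,v}(k,h)$ denotes the set of inputs with $\lceil M_\sigma/c\rceil=k+1$ and $\lceil n/v\rceil=h+1$.

### 1.3 Our Results

Throughout the paper,

$$R=1+\frac1{\sqrt2}.$$

Our main result, proved in Section 2, is that **the smallest overall asymptotic ratio of a randomized algorithm is exactly $R$.**

The lower bound (Theorem 2.1) states that every randomized algorithm satisfies

$$r_A(v,c)\ \ge\ R-\frac1c-\frac cv .$$

The upper bound (Theorem 2.3 and Corollary 2.5) is an algorithm that, for all $v>c\ge2$ and all $\sigma$, satisfies

$$\mathbb E[N_A(\sigma)]\ \le\ R\,N_{opt}(\sigma)+O\Big(\sqrt{N_{opt}(\sigma)}\Big),$$

with an absolute constant in the error term. For an individual pair $(v,c)$, these bounds determine the optimal randomized ratio to within $1/c+c/v$. We do not determine it exactly for each pair.

For $c=2,3$ the upper bound comes from a deterministic rule of asymptotic ratio at most $2-1/c$ (Theorem 2.4). That rule is elementary, and we claim no priority for it.

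In Section 3 the algorithm is told $k$ and $h$ such that $\sigma\in S_{c,v}(k,h)$. The deterministic lower bound of [14] holds even with this information. In contrast, we give a randomized algorithm of asymptotic ratio $1+O((\log c/c)^{1/3})$. Hence, as $c$ and $v/c$ tend to infinity, this information lowers the optimal randomized ratio from $R$ to 1.

### 1.4 Related Work

The closest earlier work is [14]. Its lower bound for fixed $c$ tends to $2-1/c$ as $v$ grows (Property 3 below). We know of no earlier algorithm for unit-size items with overall ratio below 2, and of no earlier tight bound for randomized algorithms.

Later work has mostly allowed items of arbitrary sizes. For that problem, Xavier and Miyazawa [15] obtained the ratio 2.75, and Epstein, Imreh and Levin [5] improved it to about 2.635. Balogh et al. [2] proved deterministic lower bounds of 1.7176 for $c=2$ and 1.8081 for $c=3$. Those bounds use adaptively chosen sizes and do not apply to unit-size items. Fischer and Röglin [7] studied class-constrained packing with random inputs. Packing splittable items under cardinality constraints [4,6] is also related, but there the whole size of a class is revealed at once.

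Our algorithms use several familiar ideas. Reserving parts of a bin for different types of items is standard in harmonic-type algorithms [12]. Random shifts of thresholds are common in online computation [3]. Pairing a uniform size with its complement is the method of antithetic variates [9], and it also appears in the average-case analysis of bin packing [8]. Section 3 uses random assignment with a fallback packing, an approach known from the packing of small vectors [1]. Our contributions are the lower bound argument and a random bin layout that meets this bound with no rounding loss for any $v>c\ge4$.

### 1.5 Notation and Simple Facts

Colors are numbered in order of first appearance, and $n_i$ is the number of items of color $i$. We use three known properties. The first follows by counting items and colors.

**Property 1** *For every $\sigma$, $N_{opt}(\sigma)\ge\max\{\lceil n/v\rceil,\lceil M_\sigma/c\rceil\}$.*

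**Property 2** ([13]; [14, Property 2]) *For every $\sigma$, $N_{opt}(\sigma)\le\max\{\lceil n/v\rceil,\lceil (M_\sigma-1)/(c-1)\rceil\}$.*

**Property 3** ([14]) *If $v>c(c-1)$, then every deterministic algorithm $A$, even one that is told $k$ and $h$, has $r_A(v,c)\ge 2-1/c-(c-1)/v$.*

Property 3 is the case $k=(c-1)i$, $h=ci-1$, $i\to\infty$ of [14, Theorem 2.1]. We need it only for comparison.

We also use two standard tail bounds [10,11].

*Hoeffding–Azuma inequality.* Let $Y_1,\dots,Y_t$ be adapted to a filtration. Suppose that each $Y_j$ lies in a fixed interval of length $w$, and that its conditional expectation given the past is a constant. Then $Y=\sum_jY_j$ satisfies $\Pr[Y\ge\mathbb EY+y]\le\exp(-2y^2/(tw^2))$ for $y>0$. The same bound holds for the lower tail.

*Chernoff bound.* If $X$ is a sum of independent variables with values in $[0,\delta]$, then for $y>0$,

$$\Pr[X\ge \mathbb EX+y]\le\exp\left(-\frac{y^2}{2\delta(\mathbb EX+y/3)}\right).$$

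## 2 Randomized Algorithms for CCBP

We first prove the lower bound. We then present the algorithm for $c\ge4$, and finally treat the remaining values of $c$.

### 2.1 A Lower Bound for any Randomized Algorithm

An algorithm can divert a color from its present bins only by giving it another compartment. The adversary chooses a prefix on which the algorithm has used nearly as many such compartments, relative to the optimum, as it does on any long input of the same form. After this prefix, the algorithm can divert colors only gradually. The adversary then requests all the old colors in turn. Many of these items must enter the old bins, so those bins must have had much free space.

**Theorem 2.1** *Let $v>c\ge2$, and let $A$ be a randomized algorithm that is given only $v$ and $c$ in advance. If $r=r_A(v,c)$ is finite, then*

$$2(r-1)\Big(r-1+\frac1c\Big)\ \ge\ \Big(1-\frac1c\Big)\Big(1-\frac{cr}{v}\Big). \tag{1}$$

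*In particular, $r_A(v,c)\ge R-1/c-c/v$.*

**Proof:** Call a sequence *$t$-balanced* if it has exactly $vt$ items and $(c-1)t$ colors. By Properties 1 and 2, its optimum is $t$.

Let $b_i(\sigma)$ be the number of bins in which $A$ places items of color $i$. Define the number of *extra compartments* as

$$D(\sigma)=\sum_{i=1}^{M_\sigma}\big(b_i(\sigma)-1\big).$$

Each bin contains at most $c$ colors, so $M_\sigma+D(\sigma)\le cN_A(\sigma)$. Consequently, the number

$$\gamma=\limsup_{t\to\infty}\ \sup\left\{\frac{\mathbb E[D(\sigma)]}t:\ \sigma\text{ is $t$-balanced}\right\}$$

satisfies

$$0\le\gamma\le cr-c+1. \tag{2}$$

Fix $\varepsilon>0$. By the definitions of $\gamma$ and $r$, there are arbitrarily large $t$ and $t$-balanced sequences $\sigma$ such that

$$\mathbb E[D(\sigma)]\ge(\gamma-\varepsilon)t,\qquad \mathbb E[N_A(\sigma)]\le(r+\varepsilon)t, \tag{3}$$

and such that

$$\mathbb E[D(\sigma')]\le(\gamma+\varepsilon)t'\quad\text{for all $t'\ge t$ and all $t'$-balanced $\sigma'$.} \tag{4}$$

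Take such $t$ and $\sigma$. Put $m=(c-1)t$ and $u=v-c+1$. The $m$ colors of $\sigma$ are called *old*, and so are the bins that are nonempty when $\sigma$ ends. Extend $\sigma$ by *batches*, each constructed as follows.

**Step 1.** Present one item of each of $c-1$ colors that have not appeared before.

**Step 2.** Present the next $u$ items of the periodic sequence of old colors $1,2,\dots,m,1,2,\dots,m,\dots$

Let $\sigma_j$ be the sequence obtained after $j$ batches. It does not depend on the outcomes of the random choices of $A$. We consider $\sigma$ and the $\sigma_j$ as prefixes in a single run of $A$. Let $X_j$ be the number of old colors that, at the end of $\sigma_j$, have an item outside the old bins.

**Claim 1** $\mathbb E[X_j]\le(\gamma+\varepsilon)j+2\varepsilon t$.

**Proof:** The terms of $D$ are nonnegative and never decrease. For every color counted by $X_j$, the corresponding term has increased by at least one since the end of $\sigma$. Thus $X_j\le D(\sigma_j)-D(\sigma)$. The sequence $\sigma_j$ is $(t+j)$-balanced, so (3) and (4) give

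$$\mathbb E[X_j]\le(\gamma+\varepsilon)(t+j)-(\gamma-\varepsilon)t.\qquad\blacksquare$$

**Claim 2** *For every integer $P\ge0$,*

$$v(r-1)\ \ge\ (c-1)\sum_{p=1}^P\Big(1-\frac{\gamma p}{u}\Big).$$

**Proof:** Call the $p$th period of the sequence in Step 2 *round $p$*. It has one item of each old color, and it ends in batch $j_p=\lceil pm/u\rceil$. At most $X_{j_p}$ of its items are placed outside the old bins. The old bins already hold the $vt$ items of $\sigma$, so their capacity satisfies

$$vN_A(\sigma)\ \ge\ vt+\sum_{p=1}^P\big(m-X_{j_p}\big).$$

Taking expectations and using (3) and Claim 1, we get

$$v(r+\varepsilon)t\ \ge\ vt+\sum_{p=1}^P\Big(m-(\gamma+\varepsilon)\Big(\frac{pm}u+1\Big)-2\varepsilon t\Big).$$

Divide by $t$, let $t\to\infty$ through the admissible values, and then let $\varepsilon\to0$. ∎

Put $\Lambda=u/(cr-c+1)$, which is positive since $r\ge1$. By (2), $\gamma/u\le1/\Lambda$. Take $P=\lfloor\Lambda\rfloor$ and $f=\Lambda-P$. Then

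$$\sum_{p=1}^P\Big(1-\frac p\Lambda\Big)=\frac{\Lambda-1}2+\frac{f(1-f)}{2\Lambda}\ \ge\ \frac{\Lambda-1}2=\frac{v-cr}{2(cr-c+1)}.$$

Claim 2 now gives $2v(r-1)(cr-c+1)\ge(c-1)(v-cr)$, which is (1).

For the last assertion, write $\rho=r-1\ge0$ and $\delta=1/c+c/v$. The right side of (1) is at least $1-\delta-\rho c/v$. Hence

$$2\rho(\rho+\delta)+\delta\ge1.$$

If $\rho+\delta<1/\sqrt2$, the left side would be at most $\sqrt2\rho+\delta\le\sqrt2(\rho+\delta)<1$. Therefore $\rho\ge1/\sqrt2-\delta$. ∎

Taking $v=c^2$ and letting $c$ grow, we obtain the overall bound.

**Corollary 2.2** *Every randomized algorithm $A$ that is given only $v$ and $c$ in advance has $r_A\ge R$.*

### 2.2 Random-Slots, an Algorithm Achieving the Ratio $R$

In this section $c\ge4$. The algorithm *random-slots*, denoted $A_{RS}$, divides the capacity of each bin into *slots*, each of which serves one color. A color first receives a *head*, which is a slot of uniformly random size in $\{0,\dots,L-1\}$. All its later slots are *blocks*, of size $L$.

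The choice of $L$ is guided by the following count. For each bin of the optimum, there are at most $c$ colors and $v$ items. On average, they require at most $c$ heads and $v/L$ blocks. These take at most $c+v/L$ compartments and about $cL/2+v$ units of space. For $L=\sqrt2\,v/c$, the two quantities are $Rc$ and $Rv$. It remains to cut each bin into heads and blocks in the right proportions.

Set

$$L=\Big\lceil\frac{\sqrt2\,v}{c}\Big\rceil,\qquad s=\frac{c}{2R}=\Big(1-\frac1{\sqrt2}\Big)c.$$

Then $L\ge2$ and $s>1$. We shall use the inequalities

$$\frac{\sqrt2}{3}\,c\ <\ \frac vL\ \le\ \frac c{\sqrt2}=c-s,\qquad\quad s(L-1)<\Big(1-\frac1R\Big)v. \tag{5}$$

For $L=2$, the first one follows from $v>c$. For $L\ge3$, it follows from $L\le\frac32(L-1)<\frac32\sqrt2\,v/c$. The others follow from $L-1<\sqrt2\,v/c\le L$ and $1-1/R=\sqrt2-1$.

**The layout of a bin.** Each of the bins $B_1,B_2,\dots$ is divided independently, as follows.

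**Step 1.** Draw $\xi$ uniformly from $[0,1)$. Put $x=\lfloor L\xi\rfloor$ and $J=\lfloor s+\xi\rfloor\ge1$.

**Step 2.** Write $v-x=bL+x'$ with integers $b$ and $0\le x'<L$. Divide the bin into a pair of heads, of sizes $x$ and $x'$, and $b$ blocks.

**Step 3.** For each of the first $J-1$ blocks, draw an independent uniform $z\in\{0,\dots,L-1\}$. If $z>0$, replace the block by a pair of heads of sizes $z$ and $L-z$. If $z=0$, keep the block and add a pair of heads of size 0.

A head of size 0 never receives an item, so it needs no compartment. Using the same $\xi$ for both $x$ and $J$ will keep the number of compartments at most $c$.

**The packing rule.** List all heads by bin, and within a bin in order of creation. List the remaining blocks by bin as well. When color $i$ first appears, give it the $i$th head. Place each item in the slot most recently given to its color. If that slot has no room, first give the color the next unassigned block. The layouts can be drawn as the two lists require them.

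**Theorem 2.3** *Let $v>c\ge4$. Then $A_{RS}$ always produces a feasible packing. For every $\sigma$ with $Q=N_{opt}(\sigma)\ge1$ and every integer $t>RQ$,*

$$\Pr[N_{RS}(\sigma)>t]\ \le\ 3\exp\Big(-\frac{(t-RQ)^2}{16t}\Big). \tag{6}$$

*Consequently, $\mathbb E[N_{RS}(\sigma)]\le RQ+O(\sqrt Q)$, with a constant independent of $v$ and $c$.*

**Proof:** We check the layout, and then compare the supply of slots with the demand.

**Claim 3** *The layout is well defined. It has total size $v$ and at most $c$ slots of positive size.*

**Proof:** For Steps 2 and 3 to be defined, we need $b\ge J-1$. Since $x\le L-1$ and $J\le\lfloor s\rfloor+1$, it suffices to show that

$$(\lfloor s\rfloor+1)L-1\le v .$$

If $c\ge6$, then by (5),

$$\lfloor s\rfloor+1\le\Big(1-\frac1{\sqrt2}+\frac16\Big)c<\frac{\sqrt2}3c<\frac vL.$$

If $c\in\{4,5\}$, then $\lfloor s\rfloor=1$ and $2L-1<v/\sqrt2+1<v$, because $v\ge5$.

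Step 2 creates slots of total size $v$, and Step 3 preserves the total. After Step 2 there are at most $1+\lceil(v-x)/L\rceil$ slots of positive size. We have $v-x=\lceil v-L\xi\rceil$, and $\lceil\lceil y\rceil/L\rceil=\lceil y/L\rceil$ for every real $y$. Thus, by (5),

$$\Big\lceil\frac{v-x}L\Big\rceil=\Big\lceil\frac vL-\xi\Big\rceil\le\lceil c-s-\xi\rceil=c-J.$$

Each of the $J-1$ operations in Step 3 increases the number of slots of positive size by at most one. The final number is at most $1+(c-J)+(J-1)=c$. ∎

Since each slot serves one color, the packing is feasible.

**Claim 4** *The expected number of heads in a bin is $c/R$, and the expected number of blocks is at least $v/(RL)$.*

**Proof:** There are $2J$ heads, and $\mathbb E[J]=s$. Both $x$ and $x'=(v-x)\bmod L$ are uniform in $\{0,\dots,L-1\}$. The same holds for each head created in Step 3, conditionally on $\xi$. Hence the expected total size of the heads is

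$$(L-1)+\mathbb E[J-1]\,(L-1)=s(L-1).$$

The rest of the bin consists of blocks. By (5), its expected size is at least $v/R$. ∎

Let $x_i$ be the size of the $i$th head. Color $i$ receives exactly

$$Z_i=\Big\lceil\frac{n_i-x_i}L\Big\rceil$$

blocks. This formula also covers the case $n_i\le x_i$, since $x_i<L$. Put $Z=\sum_iZ_i$.

**Claim 5** *For every $y>0$, $\Pr[Z\ge n/L+y]\le\exp(-y^2/(2M_\sigma))$.*

**Proof:** Heads $2p-1$ and $2p$ form the $p$th pair. Each pair is produced by one fresh draw: $\xi$ for the first pair of a bin, and $z$ for any other pair. Let $\mathcal F_p$ be the $\sigma$-field generated by the first $p$ draws.

The type of the $p$th draw is determined by $\mathcal F_{p-1}$. For either type, each head of the $p$th pair is uniform in $\{0,\dots,L-1\}$ conditionally on $\mathcal F_{p-1}$. The numbers $n_i$ are fixed, because the adversary is oblivious. Hence, for a color $i\in\{2p-1,2p\}$,

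$$\mathbb E[Z_i\mid\mathcal F_{p-1}]=\frac1L\sum_{x=0}^{L-1}\Big\lceil\frac{n_i-x}L\Big\rceil=\frac{n_i}L .$$

Also, $Z_i\in\{\lfloor n_i/L\rfloor,\lceil n_i/L\rceil\}$.

Set $Y_p=Z_{2p-1}+Z_{2p}$, with $Z_i=0$ for $i>M_\sigma$. Then $Y_p$ is $\mathcal F_p$-measurable, lies in a fixed interval of length 2, and has constant conditional expectation given $\mathcal F_{p-1}$. Apply the Hoeffding–Azuma inequality to these $\lceil M_\sigma/2\rceil\le M_\sigma$ variables. ∎

Now let $t=RQ+d$ be an integer with $d>0$. By Property 1, $M_\sigma\le cQ$ and $n\le vQ$. Put

$$T=\frac vL\Big(Q+\frac d{2R}\Big),$$

and consider three events.

- *The first $t$ bins contain fewer than $cQ$ heads.* By Claim 4, the expected number is $cQ+cd/R$. The bins contribute independently, each within an interval of length 2. The probability is therefore at most $\exp(-c^2d^2/(2R^2t))$.

- *The first $t$ bins contain fewer than $T$ blocks.* By Claim 4, the expected number is at least $(v/L)(Q+d/R)$. Each bin contributes a number in $[0,v/L]$. The probability is therefore at most $\exp(-d^2/(2R^2t))$.

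- *The demand $Z$ exceeds $T$.* Apply Claim 5 with $y=dv/(2RL)$. By (5), $y^2\ge c^2d^2/(18R^2)$. Using $M_\sigma\le cQ$, $c\ge4$ and $RQ\le t$, we bound the probability by $\exp(-d^2/(9Rt))$.

Each of the three bounds is at most $\exp(-d^2/(16t))$. If none of the events occurs, all assigned heads and blocks lie in the first $t$ bins. A union bound proves (6).

Finally, $t\le2\max\{RQ,d\}$, so the right side of (6) is at most $3e^{-d^2/(32RQ)}+3e^{-d/32}$. The sum of this expression over the integers $t>RQ$ is $O(\sqrt Q)$. Therefore

$$\mathbb E[N_{RS}(\sigma)]=\sum_{t\ge0}\Pr[N_{RS}(\sigma)>t]\le RQ+1+O(\sqrt Q).\qquad\blacksquare$$

**Remark:** For $c\ge4$ we have $R<2-1/c$. By Property 3, for every fixed $c\ge4$ and all sufficiently large $v$, the asymptotic ratio of $A_{RS}$ is strictly smaller than that of every deterministic algorithm.

### 2.3 The Equal-Slots Algorithm

For $c=2,3$ no randomness is needed. The algorithm $A_{ES}$ divides each bin into $c$ slots of size $q=\lfloor v/c\rfloor$. When an item arrives and its color has no slot with free room, the color receives the next unassigned slot, in order of bins.

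**Theorem 2.4** *For all $v>c\ge2$ and all $\sigma$, $N_{ES}(\sigma)\le\lceil(2-1/c)N_{opt}(\sigma)\rceil$.*

**Proof:** The algorithm assigns $\sum_i\lceil n_i/q\rceil$ slots. Consider a bin of an optimal packing that contains $j\le c$ colors, with $y_1,\dots,y_j$ items respectively. Since $v-c<cq$,

$$\sum_{a=1}^j\Big\lceil\frac{y_a}q\Big\rceil\le\frac{v+c(q-1)}q=c+\frac{v-c}q<2c.$$

The left side is an integer, so it is at most $2c-1$. Summing over the optimal bins and using subadditivity of the ceiling, we get $\sum_i\lceil n_i/q\rceil\le(2c-1)N_{opt}(\sigma)$. Every bin of $A_{ES}$, except possibly the last, has $c$ assigned slots. ∎

Since $2-1/c\le5/3<R$ for $c\le3$, Corollary 2.2 and Theorems 2.3 and 2.4 give the main result.

**Corollary 2.5** *Let $A$ run $A_{ES}$ when $c\le3$ and $A_{RS}$ when $c\ge4$. Then, uniformly over $v>c\ge2$ and all inputs $\sigma$,*

$$\mathbb E[N_A(\sigma)]\le R\,N_{opt}(\sigma)+O\Big(\sqrt{N_{opt}(\sigma)}\Big).$$

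*Thus $r_A=1+1/\sqrt2$ against an oblivious adversary, and no randomized algorithm given only $v$ and $c$ in advance has a smaller overall ratio.*

## 3 Randomized Packing with A-Priori Knowledge

The adversary of Theorem 2.1 relies on the algorithm not knowing where the sequence ends. We now show that the bound fails when the algorithm is told $k$ and $h$. The algorithm can then open nearly the right number of bins at the start and spread the colors among them at random.

**Theorem 3.1** *Let $v>c\ge2$ and $\varepsilon=(4\ln c/c)^{1/3}$. There is a randomized online algorithm $A$ that, given $k$ and $h$ in advance, satisfies*

$$\mathbb E[N_A(\sigma)]\le(1+7\varepsilon)N_{opt}(\sigma)+2$$

*for every fixed $\sigma\in S_{c,v}(k,h)$.*

**Proof:** If $\varepsilon>1/4$, the algorithm $A_{ES}$ suffices. Assume that $\varepsilon\le1/4$, and let $m=\max\{k,h\}+1$. Then $n\le vm$ and $M_\sigma\le cm$, and Property 1 gives $m\le N_{opt}(\sigma)$.

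The algorithm sets aside

$$m'=\Big\lceil\frac{1+\varepsilon}{1-2\varepsilon}\,m\Big\rceil\le(1+6\varepsilon)m+1$$

*main* bins. It divides the items of each color, in order of arrival, into *chunks* of $\ell=\lceil v/(\varepsilon c)\rceil$ items. The last chunk of a color may be shorter. When a chunk begins, it is directed to an independent, uniformly random main bin. An item is placed in the bin of its chunk if this is feasible, and otherwise it *overflows*.

Overflow items are packed in separate bins by the color-sets algorithm of [14]. That algorithm groups the colors it receives into sets of $c$, in order of appearance, and fills one bin at a time for each set. Thus $n'$ overflow items of $M'$ colors occupy at most $n'/v+M'/c+1$ bins.

The chunks are determined by $\sigma$, and their number is at most $M_\sigma+n/\ell\le(1+\varepsilon)cm$. Give each chunk two weights: $1/c$, and its number of items divided by $v$. For either kind of weight, the total is at most $(1+\varepsilon)m$, and each chunk has weight at most $\delta=2/(\varepsilon c)$. Note that $\delta\le\varepsilon$, since $\varepsilon^2c\ge\varepsilon^3c=4\ln c>2$.

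Call a main bin *overloaded* if, for either kind of weight, the chunks directed to it have total weight above 1. No item overflows from a bin that is not overloaded.

**Claim 6** *Each chunk is directed to an overloaded bin with probability at most $2/c$.*

**Proof:** Condition on the bin of the chunk, and fix one kind of weight. Let $X$ be the total weight of the other chunks directed to that bin. It is a sum of independent variables in $[0,\delta]$, and $\mathbb EX\le1-2\varepsilon$. An overload in this weight requires $X>1-\delta\ge\mathbb EX+\varepsilon$. By the Chernoff bound, this has probability at most

$$\exp\Big(-\frac{\varepsilon^2}{2\delta}\Big)=\exp\Big(-\frac{\varepsilon^3c}4\Big)=\frac1c .$$

Adding the bounds for the two kinds of weight proves the claim. ∎

The quantity $n'/v+M'/c$ is at most the sum of both weights over the chunks directed to overloaded bins. By Claim 6, its expectation is at most $(2/c)\cdot2(1+\varepsilon)m\le5m/c$. This is at most $\varepsilon m$, because $\varepsilon c=4\ln c/\varepsilon^2\ge64\ln2>5$. Hence

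$$\mathbb E[N_A(\sigma)]\le m'+\varepsilon m+1\le(1+7\varepsilon)m+2.\qquad\blacksquare$$
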